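# HOW MUCH CAN ADDITIONAL AGGREGATE DATA WORSEN AN ESTIMATED MIGRATION TABLE? REVISION METHODS WITH POLYLOGARITHMIC ERROR GROWTH, AND WHY THEY NEED MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A table of N flows is estimated again each time further exact data are released. Correct data can make the estimate worse, and we ask how far this can be prevented.

For every uniformly convex norm we construct a revision method whose error never exceeds a constant multiple of any of its earlier errors. The constant depends only on the modulus of convexity, not on N or on the number of releases. The data may be any constraints that define compact convex sets. For the average absolute percentage error this gives a factor that is a power of log N. The power is large, so the result is of asymptotic interest.

Such a method must remember its past. For three-way tables with n regions, n categories, known two-way margins, and some known cells, every deterministic method that computes a feasible table from the current data alone can have its absolute percentage error multiplied by $cn^{1/4}$. This covers entropy maximization and chi-square adjustment. When linear inequalities are admitted as data, even deterministic methods with memory cannot keep the factor for this error below $c\log\log N$.

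---

Detailed migration flows must often be inferred from marginal totals and a few known cells. Further data cost money, and whoever pays for them expects that they will at least do no harm.

Willekens, Pór, and Raquillet (1979) examined this expectation with Austrian data. They estimated flows by origin, destination, and age from three edges of the array, from a face and an edge, from two faces, and from three faces. The average absolute percentage error fell from 31 to 16, 12, and 4 percent. They concluded that a larger data set lowers the error. They also called for a study of the marginal value of data, and for comparisons based on a statistic that is independent of the methods compared.

The known guarantees do not meet the last requirement. Entropy estimates improve when they are judged by I-divergence, and least squares estimates improve when they are judged by squared error. This paper reverses the order of choice. The error statistic is fixed first, and we look for a method that protects it against all later data.

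The paper has four sections. Section 1 formulates the problem and reviews earlier work. Section 2 states the main theorem and gives the algorithm. Section 3 shows what cannot be achieved, and Section 4 lists open questions. The proofs are in the appendices.

## 1. PROBLEM FORMULATION

### 1.1 Data Releases and Estimation Methods

A table is a vector in $\mathbb R^N$. Let $L_t$ be the set of tables that agree with the data available after release t. We assume only that

$$L_0\supseteq L_1\supseteq L_2\supseteq\cdots \tag{1.1}$$

are nonempty, compact, and convex. This holds for nonnegative tables with a known grand total and any collection of edges, faces, known cells, cost constraints, or bounds. At time t the true table m may be any point of $L_t$.

Two kinds of method are distinguished. Both are deterministic, and both must return an estimate $x_t\in L_t$.

(i) A *direct method* computes the estimate from the data currently held, and possibly from a fixed prior table. The multiproportional (entropy, RAS) and modified Friedlander methods of Willekens et al. are direct. So is quadratic adjustment under nonnegativity constraints.

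(ii) A *revision method* may use the whole history $L_0,\dots,L_t$ and its own earlier estimates. It knows nothing about future releases.

### 1.2 The Amplification Factor

Fix a norm. The *amplification factor* of a method is the least C such that, for every admissible sequence of releases,

$$\|x_t-m\|\le C\,\|x_s-m\|\qquad\text{for all } s\le t \text{ and all } m\in L_t. \tag{1.2}$$

Thus C = 1 means that data never do harm.

The average absolute percentage error, abbreviated APE, is $\|x-m\|_1/\|m\|_1$. Its amplification factor is that of the $\ell_1$ norm. (Willekens et al. omit cells whose true flow is zero. When the grand total is known, the two versions differ by a factor of at most two.)

For example, let all entries of a 4 × 4 table equal 100, except $m_{11}=140$ and $m_{22}=60$. From the grand total alone, the entropy estimate is 100 in every cell, and the APE is 80/1600. Once the row and column totals are supplied, the estimate becomes

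$$\begin{bmatrix}121&99&110&110\\99&81&90&90\\110&90&100&100\\110&90&100&100\end{bmatrix},$$

and the APE rises to 122/1600. Increases of this kind have long been debated for the RAS method (see de Mesnard and Miller 2006).

### 1.3 Existing Guarantees: A Comparison

(i) *Euclidean projection.* Projecting $x_{t-1}$ onto $L_t$ gives C = 1 for the Euclidean norm. This is the Fejér property. It gives $C\le\sqrt N$ for the APE and $C\le N^{|1/2-1/p|}$ for $\ell_p$. In dimension three or more, only Euclidean norms allow the factor 1 for every starting point and every hyperplane (Franchetti and Furi 1972).

(ii) *Nearest points in the chosen norm.* One revision to a nearest point at most doubles the error. Repeating this argument gives only $2^{t-s}$.

(iii) *Divergence projections.* With linear data, the I-divergence between the true table and the entropy estimate never increases (Csiszár 1975). Other Bregman projections have the same property in their own divergences (Bregman 1967, Bauschke et al. 2003). These divergences are generally not comparable to a function of a norm with constants independent of the dimension, so (1.2) does not follow. The $\ell_1$ stability bound of Straszak and Vishnoi (2019) for entropy estimates has a square-root dependence on the perturbation.

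(iv) *Chasing nested convex bodies.* This problem has the same input as ours but measures the total distance travelled (Bubeck et al. 2020, Sarkar and Chakrabartty 2026). Its optimal ratio grows as a power of the dimension even for the Euclidean norm.

We know of no earlier bound in (1.2) for $\ell_p$, $p\ne2$, that is independent of both N and the number of releases. Nor do we know of a bound for the APE, valid for any number of releases, that grows more slowly than a power of N.

## 2. SOLUTION OF THE REVISION PROBLEM

### 2.1 Existence Results

We use uniform convexity in the following form. There is a function $\omega:(0,1]\to(0,1/2]$ such that, for $r>0$ and $0\le a\le r$,

$$\|u\|,\|v\|\le a+\omega(\eta)r\ \text{ and }\ \Big\|\frac{u+v}2\Big\|\ge a\quad\Longrightarrow\quad\|u-v\|\le\eta r. \tag{2.1}$$

If δ is the usual modulus of convexity, one may take $\omega(\eta)=\eta\,\delta(\eta/2)/2$. Put

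$$\beta=\frac{\omega(1/8)}4,\qquad M=1+\frac1{\omega(\beta^2/2)},\qquad K=\frac{10(M+2)}{\beta^2}. \tag{2.2}$$

Note that $\beta\le1/8$ and $K\ge30/\beta^2$.

**Theorem 1.** *Let a norm on $\mathbb R^N$ satisfy (2.1). For sequences (1.1) there is a revision method, starting from any prescribed $x_0\in L_0$, whose amplification factor is at most $48K^{14}$. For every tolerance $\varepsilon>0$, the algorithm of Section 2.2 satisfies*

$$\|x_t-m\|\le48K^{14}\max\{\|x_s-m\|,\ \varepsilon\}\qquad(s\le t,\ m\in L_t). \tag{2.3}$$

In particular, for $\ell_p$ with $1<p<\infty$ the factor depends on p alone. The method without a tolerance is obtained from the algorithm by a compactness argument.

The $\ell_1$ norm is not uniformly convex, but it is close to a norm that is.

**Theorem 2.** *There is an absolute constant $C_0$ such that, for every $N\ge3$, some revision method for sequences (1.1) has amplification factor at most $C_0(\log N)^{98}$ for the APE. It may start from any $x_0\in L_0$, for instance the entropy estimate.*

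We have not tried to reduce the exponent.

### 2.2 Solution Algorithm

The difficulty is that a long series of small forced corrections can carry the estimate far from a table that is still feasible. Returning toward that table can in turn damage the accuracy attained in the meantime, at every smaller scale.

The algorithm therefore moves toward a target in *legs*, each composed of shorter legs. A leg that is not elementary may finish only when the data have excluded the neighborhood of its intended end point. Until then, it corrects its course by calling the same procedure at a smaller scale. The bookkeeping below ensures that nothing is lost from one scale to the next.

**a. Preparation**

Put $h=\varepsilon/K^4$. When $L_{t+1}$ arrives, insert the sets $(1-\lambda)L_t+\lambda L_{t+1}$ for λ on a fine grid in [0,1]. They are compact, convex, and nested. We may thus assume that every point of each set lies within h/2 of the next set.

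The algorithm holds a current set L and a current point $x\in L$. Write P(y) for the point of L nearest to y, d(y) for the distance from y to L, and B(z,σ) for a closed ball. Put $\varphi\oplus\psi=\varphi+\psi-\varphi\psi$.

Every call below has its own counter φ, initially 0. Whenever a leg returns a value ψ, its caller replaces its own φ by $\varphi\oplus\psi$.

**b. Procedure PURSUIT(z,σ), with target z and radius σ**

*Step 0.* If $\sigma<K^3h$, return 0.

*Step 1.* Call LEG($\sigma/K^3$) repeatedly until one of these legs is interrupted. At that moment the pursuit *ends*.

*Step 2.* Call PURSUIT($x,\varphi\sigma/2$), the *successor*. Then return φ.

**c. Procedure LEG(r), with radius r**

A leg belongs to the pursuit (z,σ) that called it, directly or through other legs only. To *test the target* is to check that $d(z)\le\beta\sigma$. If the test fails, all legs of this pursuit that are in progress are *interrupted*: from the innermost outward, each returns its current counter, and x does not move.

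*Step 0.* Set $y=x$, $\theta=r/\sigma$, and $b=(1-\theta)y+\theta z$. Test the target.

*Step 1 (elementary leg).* If $r<\varepsilon$, replace L by the next set, set $x=P(b)$, report x as the estimate for this set, and *finish*, returning θ.

*Step 2 (approach).* Call LEG(r/K) repeatedly until $\varphi\ge\theta$.

*Step 3 (slowing down).* Call LEG(r/(2K)), LEG(r/(4K)), LEG(r/(8K)), and so on, as long as the radius is at least h.

*Step 4.* Test the target. If $d(b)>(1-\beta)r$, *finish*, returning φ.

*Step 5 (correction).* Let ψ be the value of PURSUIT($P(b),\beta r/2$). Replace φ by $(1-\psi)\varphi+\psi\theta$, and go to Step 3.

**d. Main program**

Set $x=x_0$ and call PURSUIT($x_0,\sigma_0$) with $\sigma_0=K^3\max\{\operatorname{diam}L_0,\varepsilon\}/\beta$. This pursuit never ends.

All legs have radius at least h, and radii at least halve from one nested call to the next. A leg that passes its first test descends at once to an elementary leg. Each estimate is therefore produced after finitely many operations. The algorithm waits at the next elementary leg until another set is available.

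## 3. LIMITS OF VALIDITY

### 3.1 Direct Methods

The algorithm keeps a hierarchy of earlier points. The next theorem shows that some memory is indispensable, already in the three-faces problem with cell constraints studied by Willekens et al.

**Theorem 3.** *Consider nonnegative $n\times n\times n$ tables, $n\ge1600$, with data consisting of all three faces and the values of some cells. Every direct method has amplification factor at least $cn^{1/4}$ for the APE, where $c>0$ is absolute. This holds even for a single release that adds only cell values.*

For the same tables, Theorem 2 gives a power of log n. No choice of objective function or fixed prior can close this gap. Using the last entropy estimate as the next prior does not help either, since for linear data this reproduces the direct entropy estimate (Csiszár 1975).

The proof uses three known ideas. It turns a Lipschitz selection into a linear one by averaging, as in Lindenstrauss (1964). It bounds that linear map from below with Hadamard matrices, as in Sobczyk (1941). Its encoding of linear equations in a three-way table is modeled on De Loera and Onn (2006), with the added requirement that $\ell_1$ distances be preserved up to scaling and a factor of two.

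### 3.2 Revision Methods

**Theorem 4.** *Consider nonnegative tables with N cells and total 1, and allow finitely many arbitrary linear inequalities in each release. For all large N, every revision method has amplification factor at least $c\log\log N$ for the APE, where $c>0$ is absolute.*

Thus uniform convexity cannot simply be dropped from Theorem 1, and the factor in Theorem 2 cannot be made constant.

## 4. CONCLUSION AND FURTHER RESEARCH

The Fejér property of Euclidean projection extends, up to a constant, to every uniformly convex norm, provided that the method may remember its past. For the absolute percentage error, memory reduces the worst possible harm from additional data from a power of N to a power of log N.

The bound of Theorem 2 exceeds $\sqrt N$ for all tables of realistic size, and we claim no useful bound on the running time. A simpler method with small constants would therefore be valuable. The true order of the best factor for the APE, between log log N and a power of log N, is open. We also do not know whether Theorem 4 holds when the data are restricted to faces and cells. Finally, data with measurement error need not produce nested sets and are not covered here.

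## REFERENCES

Ball, K., E.A. Carlen, and E.H. Lieb (1994) Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae* 115:463-482.

Bauschke, H.H., J.M. Borwein, and P.L. Combettes (2003) Bregman monotone optimization algorithms. *SIAM Journal on Control and Optimization* 42:596-636.

Bregman, L.M. (1967) The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. *USSR Computational Mathematics and Mathematical Physics* 7:200-217.

Bubeck, S., B. Klartag, Y.T. Lee, Y. Li, and M. Sellke (2020) Chasing nested convex bodies nearly optimally. *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*.

Csiszár, I. (1975) I-divergence geometry of probability distributions and minimization problems. *Annals of Probability* 3:146-158.

De Loera, J.A., and S. Onn (2006) All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization* 17:806-821.

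de Mesnard, L., and R.E. Miller (2006) A note on added information in the RAS procedure: reexamination of some evidence. *Journal of Regional Science* 46:517-528.

Franchetti, C., and M. Furi (1972) Some characteristic properties of real Hilbert spaces. *Revue Roumaine de Mathématiques Pures et Appliquées* 17:1045-1048.

Lindenstrauss, J. (1964) On nonlinear projections in Banach spaces. *Michigan Mathematical Journal* 11:263-287.

Sarkar, D., and A. Chakrabartty (2026) *Nested Convex-Body Chasing for Online Optimization with Evolving Feasible Sets*. arXiv:2608.29074.

Sobczyk, A. (1941) Projections in Minkowski and Banach spaces. *Duke Mathematical Journal* 8:78-106.

Straszak, D., and N.K. Vishnoi (2019) *Maximum Entropy Distributions: Bit Complexity and Stability*. arXiv:1711.02036.

Willekens, F., A. Pór, and R. Raquillet (1979) *Entropy, Multiproportional, and Quadratic Techniques for Inferring Detailed Migration Patterns from Aggregate Data*. WP-79-88. Laxenburg, Austria: International Institute for Applied Systems Analysis.

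## APPENDIX A: PROOFS OF THEOREMS 1 AND 2

For a pursuit (z,σ) and $0\le\alpha\le1$, put

$$D(y,\alpha)=(1-\alpha)y+\alpha B(z,\sigma)=B\big((1-\alpha)y+\alpha z,\ \alpha\sigma\big).$$

For a leg of this pursuit, $D(y,\theta)=B(b,r)$. Convexity of the ball gives

$$x\in D(y,\alpha)\ \Longrightarrow\ D(x,\alpha')\subseteq D(y,\alpha\oplus\alpha'), \tag{A1}$$

$$(1-\lambda)D(y,\alpha)+\lambda D(y,\alpha')=D\big(y,(1-\lambda)\alpha+\lambda\alpha'\big). \tag{A2}$$

Moments "during" a call include those spent in the calls nested inside it.

**Lemma 1.**

*(a) A leg performs Step 5 at most M times.*

*(b) At every moment during a leg, $x\in D(y,\alpha)$ for some $\alpha\le(1+\beta^2/5)\theta$. On return, α may be taken to be the returned value. This value is at least θ if the leg has finished or has passed Step 2.*

*(c) During Step 1 of a pursuit started at y, $x\in D(y,\alpha)$ for some $\alpha\in[0,1]$, and $\alpha=\varphi$ serves when the pursuit ends. During Step 2, x stays within φσ of its position at that moment.*

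*Proof.* (a) Let $z_1,z_2,\dots$ be the targets chosen in Step 5, and let $a_i=\|z_i-b\|\le r$. No correction is skipped in its Step 0, since $\beta r/2\ge\beta K^4h/2\ge K^3h$. The i-th correction therefore ends only when $d(z_i)>\beta^2r/2$, so that $\|z_{i+1}-z_i\|>\beta^2r/2$.

Both points lie in the set that was current when $z_i$ was chosen. Their midpoint is thus at distance at least $a_i$ from b. By (2.1), $a_{i+1}>a_i+\omega(\beta^2/2)r$, which proves (a).

We prove (b) and (c) together, by induction from the smallest radii upward.

The first assertion of (c) follows from (b) and (A1). A successor starts at its own target, so it moves x by at most its radius before it ends. The radii of the successive successors are at most $\varphi\sigma/2,\ \varphi\sigma/4,\dots$, and the second assertion follows.

In an elementary leg, $y\in L$ and $d(z)\le\beta\sigma$ give $d(b)\le\beta r$. After L is replaced, $d(b)\le\beta r+h/2\le r$. Hence $P(b)\in D(y,\theta)$.

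In any other leg, Steps 2 and 3 preserve the relation $x\in D(y,\varphi)$ by (A1). Suppose that Step 5 starts at $x'$ with target $z'$. By (c), throughout that step

$$x\in(1-\alpha)x'+\alpha B(z',\beta r)$$

for some $\alpha\in[0,1]$, with α = ψ on return. Step 4 ensured that $B(z',\beta r)\subseteq B(b,r)=D(y,\theta)$. By (A2), the relation holds again with the updated counter.

It remains to bound the counter. A leg of radius r′ contributes at most $2r'/\sigma$, also while it is in progress. Step 2 therefore leaves $\theta\le\varphi\le\theta+2\theta/K$. Each of the at most M + 1 passes through Step 3 adds at most $2\theta/K$, and Step 5 moves φ toward θ. Since $2(M+2)/K=\beta^2/5$, (b) follows. ∎

**Lemma 2.**

*(a) Until a pursuit ends, $\|x-z\|\le4\sigma/\beta$.*

*(b) During a leg, $\|x-y\|\le10r/\beta$. Whenever $\alpha\ge\theta$ in Lemma 1(b), also $\|x-b\|\le(1+\beta)r$.*

*(c) If a leg of radius r has passed Step 2, and its pursuit later ends, then the successor has radius at least r/2.*

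*Proof.* By Lemma 1(c), statement (a) holds for a pursuit if it holds at its start. Statement (a) for a pursuit implies (b) for its legs. Indeed, $\|y-z\|+\sigma\le5\sigma/\beta$, so $\|x-y\|\le5\alpha\sigma/\beta$, and for $\alpha\ge\theta$

$$\|x-b\|\le r+5(\alpha-\theta)\sigma/\beta\le(1+\beta)r.$$

The main pursuit and all successors start at their targets. A correction starts within $(1+\beta)r+(1-\beta)r=2r$ of its target, which is $4/\beta$ times its radius. Induction from the main program downward proves (a) and (b).

In (c), the leg returns at least θ. The counters of the enclosing legs of its pursuit are then at least θ, and Step 5 never lowers one of them below that leg's own, larger, value of θ. So the pursuit ends with $\varphi\sigma\ge\theta\sigma=r$. ∎

From now on fix a table m, and follow the algorithm only as long as $m\in L$. "Permanently" means for the rest of this period.

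**Lemma 3.**

*(a) A leg of radius $r\ge\varepsilon$ does not finish if it starts within r/2 of a point $(1-\lambda)m+\lambda z$ with $0\le\lambda\le2\theta$.*

*(b) Suppose that $\|x-m\|\le\beta r$ at some moment during a leg of radius $r\ge2\varepsilon$. If this leg finishes, the next call is a leg of the same pursuit, of radius r or r/2, and that leg does not finish.*

*Proof.* (a) The point b is within r/2 of $(1-\mu)m+\mu z$, where $\mu=\lambda\oplus\theta\le3\theta$. Whenever the target passes its test,

$$d(b)\le r/2+3\theta\beta\sigma\le(1-\beta)r.$$

So Step 4 never finishes the leg.

(b) By inspection of the procedures, every finished leg of radius at least 2h is followed at once by a leg of the same pursuit with the same or half the radius.

Let $x'\in D(y,\alpha)$ be the position at the stated moment. If $\alpha<\theta$, choose $\lambda\in[0,\theta]$ with $\alpha\oplus\lambda=\theta$. Then $(1-\lambda)x'+\lambda z\in B(b,r)$ by (A1). If $\alpha\ge\theta$, take λ = 0 and use Lemma 2(b). In both cases $q=(1-\lambda)m+\lambda z$ satisfies $\|q-b\|\le(1+2\beta)r$.

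When the leg finishes, at a position $x''$, the target has just passed its test. So $\tilde q=(1-\lambda)m+\lambda P(z)$ lies in L and is within βr of q. Both $x''$ and $\tilde q$ lie in $L\cap B(b,(1+3\beta)r)$, whereas $d(b)>(1-\beta)r$.

Apply (2.1) with $a=(1-\beta)r$ and η = 1/8. It gives $\|x''-\tilde q\|\le r/8$, hence $\|x''-q\|\le r/4$. Part (a) now applies to the next leg. ∎

**Lemma 4.** *Suppose that $\|x-m\|\le\rho$ at some moment, where $\rho\ge\varepsilon$.*

*(a) If a leg of radius at least 2ρ is called at that moment, then $\|x-m\|\le\beta K^2\rho$ until its pursuit ends.*

*(b) If a pursuit starts at that moment, then $\|x-m\|\le\beta K^4\rho$ until it ends.*

*(c) Let a pursuit end at that moment, with a successor of radius $\sigma^+$. If $\beta\sigma^+\ge\rho$, then $\|x-m\|\le K^4\rho$ permanently. Otherwise $\|x-m\|\le3\rho/\beta$ until control returns to the leg that ordered the correction.*

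*(d) Let a leg of radius $r\ge2K^2\rho$ have passed Step 2 earlier. Suppose that at the stated moment either its pursuit ends, or a leg of that pursuit with radius at least r/(2K) is called. Then $\|x-m\|\le K^6\rho$ permanently.*

*Proof.* (a) If the first test fails, the pursuit ends at once. Otherwise the leg opens a sequence of nested first legs, all starting at x, with radii decreasing by the factor K. One of them has radius in $[2\rho,2K\rho)$. It does not finish, by Lemma 3(a) with λ = 0. By Lemma 2(b), $\|x-m\|\le\rho+20K\rho/\beta\le\beta K^2\rho$.

(b) If $\sigma/K^3\ge2\rho$, use (a). Otherwise Lemma 2(a) gives

$$\|x-m\|\le\rho+8\sigma/\beta\le17K^3\rho/\beta\le\beta K^4\rho.$$

(c) If $\beta\sigma^+\ge\rho$, the successor is not skipped, and its target is within $\beta\sigma^+$ of m. It never ends, and (b) applies. Otherwise all the successors together move x by at most $2\sigma^+<2\rho/\beta$, by Lemma 1(c).

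(d) By (a), $\|x-m\|\le\beta K^2\rho\le\beta r/2$ until the pursuit ends. If it ends, then $\sigma^+\ge r/2$ by Lemma 2(c). The first case of (c) applies with $\beta K^2\rho$ in place of ρ. ∎

**Lemma 5.** *If $\|x-m\|\le\beta r$ at some moment during a leg of radius $r\ge2\varepsilon$, then $\|x-m\|\le4K^7r$ permanently.*

*Proof.* By Lemma 3(b), the algorithm remains in this leg or the next one until their pursuit ends. By Lemma 2(b), $\|x-m\|\le31r/\beta$ during that time.

If the pursuit ends, apply Lemma 4(c). Either $\|x-m\|\le31K^4r/\beta$ permanently, or $\|x-m\|\le93r/\beta^2\le4Kr$ until control returns to the leg that ordered the correction. That leg has passed Step 2, and its radius satisfies $r'\ge2\sigma/\beta\ge16K^3r$. It next calls LEG($r'/(2K)$). Lemma 4(d) with ρ = 4Kr completes the proof. ∎

### Proof of Theorem 1

Let $m\in L_t$ and $\rho=\max\{\|x_s-m\|,\varepsilon\}$. For s = 0, inequality (2.3) follows from Lemma 4(b), since the main pursuit never ends.

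Let s > 0. Among the legs in progress when $x_s$ is reported, let Λ be the innermost one with radius $r\ge\rho/\beta$. It exists by the choice of $\sigma_0$, and it is not elementary. If $r\le12K^7\rho$, Lemma 5 gives (2.3).

Suppose that $r>12K^7\rho$. The next leg in progress inside Λ has radius less than ρ/β, so it was not called in Step 2. There are two cases.

(i) *Λ is in Step 3.* The remaining radii in this step decrease by halves from a value below ρ/β. By Lemma 2(b), $\|x-m\|\le\rho+30\rho/\beta^2\le2K\rho$ until the step is completed or interrupted. If the pursuit of Λ then ends, or if Λ finishes and the following leg is called, Lemma 4(d) gives $\|x-m\|\le2K^7\rho$ permanently. Otherwise Λ starts a correction. By Lemma 4(b), $\|x-m\|\le2\beta K^5\rho$ until that pursuit ends.

(ii) *Λ is in Step 5.* The correction, or the successor of it that is now running, has radius $\sigma<K^3\rho/\beta$. By Lemma 2(a), $\|x-m\|\le\rho+8\sigma/\beta\le2\beta K^5\rho$ until that pursuit ends.

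It remains to treat the end of the pursuit named last in either case. By Lemma 4(c), either $\|x-m\|\le2\beta K^9\rho$ permanently, or $\|x-m\|\le6K^5\rho$ until control returns to Λ. Then Λ calls LEG(r/(2K)). Since $r>2K^2\cdot6K^5\rho$, Lemma 4(d) gives $\|x-m\|\le6K^{11}\rho$ permanently. This proves (2.3).

Finally, a revision method chooses one point of the compact set $L_t$ for each history $(x_0,L_0,\dots,L_t)$. These methods form a compact space in the product topology. Take a cluster point of the algorithms as ε → 0. Each instance of (2.3) involves only two coordinates and passes to the limit. This gives (1.2) with $C=48K^{14}$. ∎

### Proof of Theorem 2

Let $\gamma=1/\log N$ and $p=1+\gamma\le2$. Then $\|v\|_p\le\|v\|_1\le e\|v\|_p$. For $1<p\le2$,

$$\Big\|\frac{u+v}2\Big\|_p^2+(p-1)\Big\|\frac{u-v}2\Big\|_p^2\le\frac{\|u\|_p^2+\|v\|_p^2}2$$

(Ball et al. 1994). Under the hypotheses of (2.1) this gives $\gamma\|u-v\|_p^2/4\le3\omega(\eta)r^2$. So (2.1) holds with $\omega(\eta)=\gamma\eta^2/12$.

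In (2.2) we obtain $\beta=\gamma/3072$, $M=O(\gamma^{-5})$, and $K=O(\gamma^{-7})$. The method of Theorem 1 for $\ell_p$ therefore has factor at most $48eK^{14}=O((\log N)^{98})$ for $\ell_1$. ∎

## APPENDIX B: PROOFS OF THEOREMS 3 AND 4

### Proof of Theorem 3

Let q be the largest power of 4 with $100q^2\le n$. Then $q\ge4$ and $q\ge\sqrt n/40$. Suppose that a direct method satisfies (1.2) with a constant $C\ge1$. We show that $C\ge\sqrt q/480$.

**a. A linear system**

In $\mathbb R^4$ take the orthogonal basis (1,1,1,1), (1,1,−1,−1), (1,−1,1,−1), (1,−1,−1,1). As a second orthogonal basis take the four sign vectors with exactly one entry −1. Tensor powers give two orthogonal bases of $\mathbb R^q$ with entries ±1, whose mutual inner products are $\pm\sqrt q$.

Let V be the union of the two bases. Let A be the $q\times4q$ matrix with columns ±v, $v\in V$, and let Q be the convex hull of these columns. Every coordinate vector $e_i$ lies in Q, since its expansion in either basis has coefficients ±1/q.

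We use the 8q variables $\xi=(u,w)\in[0,1]^{4q}\times[0,1]^{4q}$. We use the k = 2q + 2 linear forms $\sum u_j$, $\sum w_j$, the coordinates of Au, and the coordinates of Au + Aw. All coefficients are 0 or ±1.

**b. Encoding in a table**

Give form j its own origin $o_j$ and destination $d_j$. For each variable i, build a directed cycle that alternates between origins and destinations. It traverses $o_j\to d_j$ if $\xi_i$ has coefficient +1 in form j, traverses $d_j\to o_j$ if the coefficient is −1, and avoids both vertices otherwise.

Join these edges by paths of length two or three through new vertices. Then lengthen one path by an even amount, so that the cycle has exactly 4k edges. Let all vertices be distinct regions. There are at most $2k+32qk\le100q^2$ of them.

In category i, put the flow $\xi_i$ on the edges that cycle i traverses from origin to destination, and $1-\xi_i$ on its other edges. In one further category, put on each edge the number of cycles that use it, minus the flows already placed there. All other cells are known zeros.

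The three faces do not depend on ξ. In category i the total at each vertex of the cycle is 1. In the extra category the total at a vertex is the number of cycles through it. The total over categories on an edge is the number of cycles that use it. Conversely, these faces and zeros force a nonnegative table to have the stated form for some ξ.

The cell $(o_j,d_j)$ of the extra category equals a constant minus form j. Releasing that cell therefore fixes the value of the form. The $\ell_1$ distance between two of these tables lies between $4k\|\xi-\xi'\|_1$ and $8k\|\xi-\xi'\|_1$.

The method thus induces a direct method for ξ with factor at most 2C. In particular:

(*) If an estimate of ξ is within η of a point that satisfies an enlarged data set, then the enlargement changes the estimate by at most 3Cη.

**c. Neighboring data give neighboring estimates**

Put $\tau=1/(8q^3)$. Every data set below includes $\sum u_j=1$ and $\sum w_j=\tau$. For $b\in Q/2$, let E(b) be the data set Au = b, and let F(b) be the data set Au + Aw = b.

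Let $b,b'\in Q/2$ with $b-b'\in\tau Q$, and choose $\tilde w\ge0$ of total τ with $A\tilde w=b-b'$. The estimate for E(b′) is within 2τ of a point satisfying $E(b')\cup F(b)$: replace its w by $\tilde w$.

The estimate (u,w) for F(b) has $g=Au-b'\in2\tau Q$. Choose a probability vector $u^\circ$ with

$$Au^\circ=b'-(1-4\tau)g/(4\tau)\in Q.$$

Then $((1-4\tau)u+4\tau u^\circ,\tilde w)$ satisfies $E(b')\cup F(b)$ and is within 10τ of (u,w).

Let u(b) be the u-part of the estimate for E(b). Apply (*) to the four adjacent pairs in the list

$$E(b'),\quad E(b')\cup F(b),\quad F(b),\quad E(b)\cup F(b),\quad E(b).$$

We obtain

$$\|u(b)-u(b')\|_1\le\delta:=120C\tau\qquad(b,b'\in Q/2,\ \ b-b'\in\tau Q). \tag{B1}$$

**d. Averaging**

Let $J=\{0,\dots,2q^2-1\}^q$. For an integer vector a with entries between −1 and 2, let U(a) be the mean of $u(\tau(j+a))$ over $j\in J$. All arguments lie in Q/2, because $\tau q(2q^2+1)\le1/2$. Define a linear map S by $\tau Se_i=U(e_i)-U(0)$. Then AS is the identity.

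For $a\in\{-1,0,1\}^q$, the symmetric difference of J and J + a has at most |J|/q elements. By (B1),

$$\|U(a+e_i)-U(a)-\tau Se_i\|_1\le\delta/q.$$

Passing from 0 to $v\in V$ in q coordinate steps gives $\|U(v)-U(0)-\tau Sv\|_1\le\delta$. Also $\|U(v)-U(0)\|_1\le\delta$ by (B1). Hence $\|Sv\|_1\le240C$ for all $v\in V$.

Each column $A_j$ is a combination of the vectors of the opposite basis with coefficients $\pm q^{-1/2}$. Therefore

$$q=\operatorname{tr}(SA)=\sum_j(SA_j)_j\le q^{-1/2}\sum_{v\in V}\sum_j|(Sv)_j|\le480C\sqrt q.\qquad∎$$

### Proof of Theorem 4

Let $T=4^k$, $k\ge1$, with $N\ge T^{2T+2}$, and put $f(j)=\sqrt j/T^2$. Suppose that a revision method has factor C, and put C′ = C + 2. We show that $C'\ge(k+1)/16$. The theorem follows by taking k as large as N allows. We may assume that $C'\le T$.

**a. The releases**

Let $L_0$ be the whole simplex. Reserve a block of $T^{2T}$ cells for each pair $0\le s<u\le T$, and call all these cells *fresh*. After $x_t$ has been chosen, t < T, divide the fresh part of each block into $T^2$ equal pieces. Keep as fresh only a piece on which $x_t$ has least mass. Let $F_{t+1}$ be the set of cells that are still fresh. Then $x_t(F_{t+1})\le T^{-2}=f(1)$.

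For $t\ge1$, let $L_t$ be the convex hull of the following points, where i runs over the cells of $F_t$ in block (s,u):

$$(1-f(u-s))\,x_s+f(u-s)\,e_i\quad(s<t\le u),\qquad\quad e_i\quad(t\le s<u).$$

These polytopes are nested, since each generator of $L_{t+1}$ is a generator of $L_t$ or a mixture of $x_t$ with one.

For s < t, the set $L_t$ has a point within 2f(t − s) of $x_s$. So $\|x_t-x_s\|_1\le2(C+1)f(t-s)$, and hence

$$x_t(F_{s+1})\le C'f(t-s). \tag{B2}$$

**b. A Markov chain**

Since $x_t\in L_t$, we can write $x_t=\sum_{s<t}\lambda_{ts}x_s+g_t$. Here $\lambda_{ts}\ge0$, and $g_t\ge0$ is carried by $F_t$ and has mass

$$c_t=1-\sum_s\lambda_{ts}\ \ge\ \sum_s\lambda_{ts}f(t-s). \tag{B3}$$

In particular $c_t>0$. Consider the chain that moves from $t\ge1$ to s with probability $\lambda_{ts}$, is killed at t with probability $c_t$, and stops at 0. For the chain started at t, repeated substitution gives

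$$x_t=\sum_{u\ge1}\Pr(\text{visit }u)\,g_u+\Pr(\text{reach }0)\,x_0 .$$

By (B2), this chain is killed at a state above s with probability at most C′f(t − s).

Now start the chain at T. Let π > 0 be the probability that it is killed, and let $J_1,J_2,\dots$ be the lengths of its jumps. By (B3),

$$\mathbb E\sum_i f(J_i)\le\pi. \tag{B4}$$

**c. Comparing scales**

Fix $l\in\{1,4,\dots,T\}$ and cut the path into consecutive stretches. A stretch that starts at t lasts until the chain is killed or reaches a state at most max(t − l, 0). Given its start, it ends in killing with probability at most $C'f(l)\le1/2$.

Let $\nu\ge1$ be the expected number of stretches that start at a state $t\ge l$. There is at most one other stretch, so $\pi\le2\nu C'f(l)$. A stretch that starts at $t\ge l$ and survives has $\sum\min(J_i,l)\ge l$. Consequently

$$\frac{f(l)}l\ \mathbb E\sum_i\min(J_i,l)\ \ge\ \frac{\nu f(l)}2\ \ge\ \frac\pi{4C'}.$$

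Sum over the k + 1 values of l. Two geometric series show that $\sum_l\min(j,l)f(l)/l\le4f(j)$. By (B4) we obtain $4\pi\ge(k+1)\pi/(4C')$, that is, $C'\ge(k+1)/16$. ∎
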